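\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lpmln}{LP\textsuperscript{MLN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Not}{\mathit{not}\ }
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{On the Limits of Local Simplification of \lpmln{} Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Shen, Zhang and Zhang determined when a single \lpmln{} rule is p-strongly equivalent to the empty program, and they used this test to simplify programs. We ask how much can be gained by inspecting many rules at a time. Firstly, for every sufficiently large $n$, we prove that some nonempty ground program of $O(n2^n)$ soft constraints over $n$ atoms, with integer weights, is p-strongly equivalent to the empty program, although none of its subprograms of at most $2^n/n^2$ rules is p-strongly equivalent to a program with fewer rules. Secondly, any sequence of replacements of at most $2^n/n^2$ rules each that shortens this program must first enlarge it by at least $2^n/(6n^4)$ rules. The inserted rules may be disjunctive or hard, and they may use new atoms. Among programs of soft constraints without classical negation that are p-strongly equivalent to the empty program, both bounds are optimal up to factors polynomial in $n$. Finally, we prove bounds of $2^{\Omega(n)}$ for programs consisting only of hard constraints.
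\end{abstract}

\section{Introduction}

The language \lpmln{} \cite{LW16} attaches weights to the rules of Answer Set Programming (ASP). An interpretation may violate a rule at a cost given by its weight, and the costs determine a probability distribution on stable models. Two programs are p-strongly equivalent if they yield the same stable models and the same distribution in every context. This notion, a counterpart of strong equivalence in ASP \cite{LPV01}, was characterized by Wang, Shen, Zhang and Zhang \cite{WSZZ19,WSZZ21} and by Lee and Luo \cite{LL19}.

A principal use of strong equivalence is local simplification: one finds a small subprogram and replaces it by a shorter equivalent one \cite{EFTW04,LC07}. Wang et al.\ call a rule \emph{valid} if it is p-strongly equivalent to the empty program. They describe all valid rules, give an algorithm that removes them, and propose to extend the discovery method of Lin and Chen \cite{LC07} to \lpmln. Lee and Luo give an example in which three weighted rules are replaced by two. Zhang et al.\ \cite{ZZFW20} search automatically for conditions on a few rules, for semi-strong equivalence, which ignores the weights.

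In this paper, we study how far this approach can go once weights are taken into account. The simplest test case is a program that can be deleted as a whole. In ASP, such a program can be deleted one rule at a time, because its SE-models are the common SE-models of its rules. The same holds for semi-strong equivalence. We show that under p-strong equivalence a simplifier may have to inspect almost $2^n$ rules at once, where $n$ is the number of atoms.

We obtain three results, all for ground programs and with size measured by the number of rules. Firstly, consider programs of soft constraints over $n$ atoms, without classical negation, that are p-strongly equivalent to the empty program. Each of them can be deleted by shortening subprograms of at most $2^n$ rules. It can also be deleted by replacing at most two rules at a time, if it may temporarily grow by $2^n+n$ rules (Proposition~\ref{prop:upper}). Secondly, and this is the main result, both bounds are nearly optimal. For large $n$ there is such a program, with integer weights, that cannot be shortened by any sequence of replacements of at most $2^n/n^2$ rules each unless it first grows by $2^n/(6n^4)$ rules (Theorem~\ref{thm:soft}). In terms of its own size $N$, no subprogram below a threshold of order at least $N/\log^3N$ can be shortened. Finally, this program may have large and negative weights, so we give a second one that consists only of hard constraints and for which both bounds are $\lfloor 2^{n/41}\rfloor$ (Theorem~\ref{thm:hard}). Both constructions are probabilistic. The lower bounds allow every p-strongly equivalent replacement of the stated size, so they apply to any catalogue of syntactic conditions for such replacements.

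\section{Preliminaries}

This section recalls what we need from \cite{LW16,WSZZ19}. A program is a finite collection of ground weighted rules $w:r$, where $r$ has the form
\[
h(r)\leftarrow b^+(r),\ \Not b^-(r)
\]
for sets $h(r)$, $b^+(r)$, $b^-(r)$ of literals, the head being a disjunction. The rule is \emph{soft} if $w$ is a real number, \emph{hard} if $w$ is the symbol $\alpha$, and a \emph{constraint} if $h(r)=\emptyset$. We read programs as multisets, so that weights add under union, as the proof of the characterization below presupposes. The number of rules of $M$ is denoted by $|M|$.

An interpretation is a consistent set $Y$ of literals. It \emph{violates} $r$ if $b^+(r)\subseteq Y$ and $(h(r)\cup b^-(r))\cap Y=\emptyset$. Let $\overline{M_Y}$ be the ASP program formed by the rules of $M$ that $Y$ does not violate. Then $Y$ is a stable model of $M$ if it is a stable model of $\overline{M_Y}$. The \emph{penalty} $\pen_M(Y)$ is the sum of the weights of the rules that $Y$ violates, regarded as a linear expression in $\alpha$. The probability of a stable model $Y$ is obtained by normalizing $\exp(-\pen_M(Y))$ over all stable models and letting $\alpha\to\infty$.

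Programs $L$ and $M$ are \emph{p-strongly equivalent}, written $L\equiv_{s,p}M$, if $L\cup N$ and $M\cup N$ have the same stable models with the same probabilities for every program $N$. An \emph{SE-model} of $M$ is a pair of interpretations $X\subseteq Y$ such that $X$ satisfies the Gelfond--Lifschitz reduct $(\overline{M_Y})^Y$. We use the following characterization, stated in terms of penalties.

\begin{theorem}[{\cite[Theorem 1]{WSZZ19}; see also \cite[Theorem 2]{LL19}}]\label{thm:char}
$L\equiv_{s,p}M$ iff $L$ and $M$ have the same SE-models and the expression $\pen_L(Y)-\pen_M(Y)$ does not depend on the interpretation $Y$.
\end{theorem}

Every pair $X\subseteq Y$ is an SE-model of a program of constraints. Hence two such programs are p-strongly equivalent iff their penalties differ by a constant. Throughout, $U=\{a_1,\dots,a_n\}$ is a set of atoms and $\beta=\log_23=1.5849\ldots$

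\section{Local Simplifications for \lpmln}

This section has two parts. Firstly, we define local replacements and the barriers that obstruct them, and we prove the upper bounds. Secondly, we reduce the existence of a barrier to a question about linear relations.

\subsection{Notions of Local Simplification}

\begin{definition}[valid program, $k$-replacement]
A program $M$ is \emph{valid} if $M\equiv_{s,p}\emptyset$. A \emph{$k$-replacement} transforms a program $N\cup L$ into $N\cup Q$, where $|L|\le k$ and $L\equiv_{s,p}Q$.
\end{definition}

The program $Q$ is otherwise unrestricted. It may have any size, and it may contain disjunctions, hard rules, classical negation and new atoms. Replacements preserve validity.

\begin{definition}[barrier]
Let $\Delta>0$. A program $M$ has a \emph{$(k,\Delta)$-barrier} if every sequence of $k$-replacements that leads from $M$ to a program with fewer than $|M|$ rules contains a program with at least $|M|+\Delta$ rules.
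\end{definition}

In particular, no subprogram of at most $k$ rules of such a program is p-strongly equivalent to a program with fewer rules. The w-strong equivalence of \cite{WSZZ19} implies p-strong equivalence, so a barrier also obstructs w-strongly equivalent replacements.

\begin{example}\label{ex:five}
Give weight $1$ to each of the constraints
\[
\leftarrow \Not a,\,b.\qquad \leftarrow \Not b,\,c.\qquad \leftarrow a,\,\Not c.\qquad
\leftarrow a,b,c.\qquad \leftarrow \Not a,\,\Not b,\,\Not c.
\]
Every interpretation violates exactly one of them. Thus the program is valid, although none of its rules is. The first three constraints can be replaced by copies of the last two with weight $-1$, so the program has no $(3,1)$-barrier.
\end{example}

\begin{proposition}\label{prop:upper}
Let $M$ be a valid program of soft constraints whose literals belong to $U$. Then $M$ can be transformed into $\emptyset$
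\begin{itemize}
\item[(i)] by $2^n$-replacements, each of which decreases the number of rules; and
\item[(ii)] by $2$-replacements, without ever exceeding $|M|+2^n+n$ rules.
\end{itemize}
\end{proposition}

\begin{proof}
Every real function on the subsets of $U$ has a unique multilinear expansion. Hence, up to an additive constant, it is the penalty of a unique weighting of the $2^n-1$ constraints with a nonempty, purely positive body. Any $2^n$ rules can therefore be replaced by at most $2^n-1$ rules of this form. Once at most $2^n$ rules remain, we replace all of them by $\emptyset$. This proves (i).

For (ii), first delete the constraints that are never violated. Then process the rules one at a time. Expand the current rule depth first, replacing $w:\ \leftarrow B,\Not a$ by the two rules $w:\ \leftarrow B$ and $-w:\ \leftarrow B,a$. Whenever a purely positive body is reached, delete the rule if its body is empty, and otherwise merge it with the finished rule that has the same body, if there is one. At any time there are at most $n+1$ pending rules and $2^n-1$ finished rules besides the unprocessed ones. At the end all weights are zero, by uniqueness of the expansion, and the rules can be deleted.
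\end{proof}

\subsection{Barriers and Linear Relations}

Let $\Sigma=\{0,1,*\}$. A word $c\in\Sigma^n$ represents the constraint
\[
\rho_c\ =\quad \leftarrow \{a_j\mid c_j=1\},\ \Not\{a_j\mid c_j=0\}.
\]
Let $\chi_c\in(\R^2)^{\otimes n}$ be the indicator function of the subsets of $U$ that violate $\rho_c$. The word $\omega={*}\cdots{*}$ has $\chi_\omega=1$. It is convenient to change signs. Put
\[
e_0=(1,0),\qquad e_1=(0,1),\qquad e_*=(-1,-1),\qquad u_c=e_{c_1}\otimes\dots\otimes e_{c_n}.
\]
Then $u_c=\sgn(c)\chi_c$, where $\sgn(c)$ is $-1$ raised to the number of stars in $c$. The three vectors $e_\sigma$ sum to zero, and any two of them are independent. We use the notation $u_c$ for words of any length.

\begin{definition}[relation, profile]
A \emph{relation} is a function $f:\Sigma^n\to\R$ with $\sum_c f(c)u_c=0$. The \emph{profile} of a valid program $M$ is the following relation $f_M$. For $c\ne\omega$, add the weights of the rules of $M$ that are violated by exactly the same subsets of $U$ as $\rho_c$, evaluate $\alpha$ as $1$, and multiply by $\sgn(c)$. The value $f_M(\omega)$ is the unique number that makes $f_M$ a relation.
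\end{definition}

The profile exists for every valid program, whatever its rules and atoms are. Indeed, the subsets of $U$ that violate a given rule are either none or those that violate exactly one $\rho_c$, and $\pen_M$ is constant by Theorem~\ref{thm:char}. Each rule contributes to at most one word other than $\omega$, so
\begin{equation}\label{eq:size}
|M|\ge|\supp f_M|-1 .
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $M$ be a valid program with profile $f$, let $S=\supp f$, and suppose $|M|=|S|-1$. Let $k\ge1$ be an integer and $0<\varepsilon\le1$. Suppose that every relation $f'$ for which $A=\{c\in S\mid f'(c)\ne f(c)\}$ has at most $4k$ elements satisfies
\[
|\supp f'|\ge|S|+\varepsilon|A| .
\]
Then $M$ has a $(k,\varepsilon k)$-barrier.
\end{lemma}

\begin{proof}
Let $M=M_0,M_1,\dots$ be a sequence of $k$-replacements in which every program has fewer than $|M|+\varepsilon k$ rules. Let $A_i$ be the set of words of $S$ on which $f_{M_i}$ differs from $f$. By \eqref{eq:size} and the hypothesis,
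\begin{equation}\label{eq:grow}
|A_i|\le4k\quad\Longrightarrow\quad |M_i|\ge|M|+\varepsilon|A_i| .
\end{equation}
We show by induction that $|A_i|<k$, starting from $A_0=\emptyset$. If $|A_i|<k$, then $|M_i|\ge|M|$. The next step removes at most $k$ rules, so it inserts fewer than $2k$. It therefore changes the profile on at most $3k$ words, including $\omega$. Thus $|A_{i+1}|\le4k$, and \eqref{eq:grow} gives $|A_{i+1}|<k$. By \eqref{eq:grow}, no $M_i$ has fewer than $|M|$ rules.
\end{proof}

\section{Constructing Programs with Barriers}

We now construct programs to which Lemma~\ref{lem:barrier} applies. Firstly, we use soft constraints and nearly match Proposition~\ref{prop:upper}. Secondly, we use hard constraints only.

Some more notation is needed. For a set $T$ of words of equal length, $\spn{T}$ is the span of the vectors $u_c$ with $c\in T$, and $\rk(T)$ is its dimension. The set $T$ is \emph{$d$-separated} if distinct words of $T$ have Hamming distance $\dist(b,c)\ge d$. Deleting coordinate $j$ from $c$ or from the words of $T$ gives $c^{-j}$ or $T^{-j}$. The functional $\varphi(x,y)=x+y$ vanishes on no $e_\sigma$. Applied in coordinate $j$, it gives a linear map $\varphi_j$ that sends each $u_c$ to a nonzero multiple of $u_{c^{-j}}$. Thus a linear identity survives the deletion of a coordinate, and its nonzero coefficients stay nonzero.

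\subsection{Programs of Soft Constraints}

The plan is to find many more than $2^n$ words such that any $2^n/n^2$ of them are independent, even after a coordinate is deleted. The weights will be a generic relation among these words.

\subsubsection{Two Rank Inequalities}

The first inequality is a standard induction. It plays the role that generalized Hamming weights play in \cite{ASW15}.

\begin{lemma}\label{lem:flat}
Every set $T$ of words of equal length satisfies $|T|\le\rk(T)^\beta$.
\end{lemma}

\begin{proof}
The claim is clear for length zero. Otherwise split $T$ according to the first symbol, and let $x\ge y\ge z$ be the ranks of the three sets of tails. Since any two $e_\sigma$ are independent, $\rk(T)\ge x+y$. By induction, $|T|\le x^\beta+2y^\beta$. Finally, $(x+y)^\beta-x^\beta$ is nondecreasing in $x$ and equals $2y^\beta$ at $x=y$.
\end{proof}

For $X\subseteq T$, put $\lambda_T(X)=\dim(\spn{X}\cap\spn{T\setminus X})$. The second inequality says that if this dimension is large, then deleting coordinates lowers the rank considerably. For $d=1$ it is a variant of Razborov's bound on submodular complexity measures \cite{Raz92}. To gain the factor $d$, we use the rescaling technique of Barthe \cite{Bar98} and Forster \cite{For02}.

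\begin{lemma}\label{lem:cut}
Let $T$ be a $d$-separated set of words of equal length, where $d\ge1$. For every $X\subseteq T$,
\[
\lambda_T(X)\le\frac2d\sum_j\kappa_j,\qquad\text{where }\kappa_j=\rk(T)-\rk(T^{-j}).
\]
\end{lemma}

\begin{proof}
We first show that the set $T_{j\sigma}=\{c\in T\mid c_j=\sigma\}$ satisfies
\begin{equation}\label{eq:coordcut}
\lambda_T(T_{j\sigma})\le\kappa_j .
\end{equation}
Write coordinate $j$ as the first tensor factor, and let $\sigma',\sigma''$ be the other two symbols. A vector in $\spn{T_{j\sigma}}\cap\spn{T\setminus T_{j\sigma}}$ has the form
\[
e_\sigma\otimes w=e_{\sigma'}\otimes w'+e_{\sigma''}\otimes w'',
\]
with all three terms in $\spn{T}$. Since $e_\sigma=-e_{\sigma'}-e_{\sigma''}$, we have $w'=w''=-w$. Hence $\R^2\otimes w\subseteq\spn{T}$. In particular, $(1,-1)\otimes w$ lies in the kernel of $\varphi_j$ on $\spn{T}$. This kernel has dimension $\kappa_j$, which proves \eqref{eq:coordcut}.

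Next choose bases $I,I'\subseteq T$ of $\spn{T}$ that contain bases of $\spn{X}$ and of $\spn{T\setminus X}$, respectively. Then
\[
|I\cap X|-|I'\cap X|=\rk(X)-\rk(T)+\rk(T\setminus X)=\lambda_T(X).
\]
So $I$ and $I'$ differ in at least $2\lambda_T(X)$ elements, and $\tau=(\mathbf 1_I+\mathbf 1_{I'})/2$ satisfies
\begin{equation}\label{eq:tau}
\sum_{c\in T}\tau_c(1-\tau_c)\ge\lambda_T(X)/2 .
\end{equation}

Identify $\spn{T}$ with $\R^{\rk(T)}$. For $s\in\R^T$, define
\[
G(s)=\sum_{c\in T}\exp(s_c)\,u_cu_c^{\top},\qquad F(s)=\log\det G(s)-\sum_{c\in T}\tau_cs_c .
\]
By the Cauchy--Binet formula, $\log\det G(s)$ is at least $\sum_{c\in I}s_c$ minus a constant, and likewise for $I'$. Averaging shows that $F$ is bounded below. Its gradient therefore takes arbitrarily small values: minimize $F(s)+\eta\sqrt{1+\|s\|^2}$ for small $\eta>0$. Put $v_c=\exp(s_c/2)\,G(s)^{-1/2}u_c$. Then $\sum_cv_cv_c^{\top}=\mathrm{Id}$ and $\partial F/\partial s_c=\|v_c\|^2-\tau_c$. Thus all $\|v_c\|^2$ can be made arbitrarily close to $\tau_c$ at the same time.

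For $Z\subseteq T$, let $G_Z=\sum_{c\in Z}v_cv_c^{\top}$. The matrices $G_Z$ and $G_{T\setminus Z}=\mathrm{Id}-G_Z$ commute. Their product has eigenvalues in $[0,1/4]$, and its image lies in the intersection of their images, which has dimension $\lambda_T(Z)$. Taking the trace gives
\[
\sum_{c\in Z,\ b\in T\setminus Z}(v_b^{\top}v_c)^2\le\lambda_T(Z)/4 .
\]
Sum this over all $Z=T_{j\sigma}$. Each ordered pair $(c,b)$ of distinct words is counted $\dist(b,c)\ge d$ times, and $\sum_{b\ne c}(v_b^{\top}v_c)^2=\|v_c\|^2-\|v_c\|^4$. By \eqref{eq:coordcut},
\[
d\sum_{c\in T}\bigl(\|v_c\|^2-\|v_c\|^4\bigr)\le\frac34\sum_j\kappa_j .
\]
Passing to the limit and using \eqref{eq:tau} proves the lemma, even with $3/2$ in place of $2$.
\end{proof}

\subsubsection{A Large Set without Small Dependencies}

Until the end of the proof of Theorem~\ref{thm:soft}, $n$ is sufficiently large and
\[
k=\lfloor2^n/n^2\rfloor,\qquad t=\lceil2\log_2n\rceil .
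\]

\begin{definition}[bad set]
A nonempty set $A\subseteq\Sigma^n$ is \emph{$j$-bad} if there are nonzero numbers $g(c)$, $c\in A$, and a set $B\subseteq\Sigma^{n-1}$ with $|B|\le|A|/n$ such that
\begin{equation}\label{eq:bad}
\sum_{c\in A}g(c)\,u_{c^{-j}}\in\spn{B}.
\end{equation}
\end{definition}

A union of disjoint $j$-bad sets is again $j$-bad, as one sees by adding the sums in \eqref{eq:bad}.

The next lemma is the core of the construction. It shows that a bad set can be described with a saving of almost $t$ symbols per word. The idea is to delete coordinates one at a time. Once a word lies in a part of low rank, its remaining symbols are cheap to describe by Lemma~\ref{lem:flat}. The symbols deleted before that moment can mostly be recovered from \eqref{eq:bad}. Lemma~\ref{lem:cut} bounds the number of exceptions.

\begin{lemma}\label{lem:count}
There is an absolute constant $C$ with the following property. For every coordinate $j$ and every $m$ with $4k\le m\le8k$, at most
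\[
\bigl(t^{C}\,3^{\,n-19t/20}\bigr)^m
\]
sequences of $m$ distinct words enumerate an $(n/20)$-separated $j$-bad set.
\end{lemma}

\begin{proof}
Fix such a sequence, let $A$ be its set of words, and fix $g$ and $B$ as in \eqref{eq:bad}.

\emph{Choosing the coordinates.} Put $j_1=j$ and $D_0=\emptyset$. Suppose that $1\le i\le t$ and that $j_1,\dots,j_i$ and $D_{i-1}$ have been chosen. The \emph{level-$i$ word} of $c\in A$ is obtained by deleting the coordinates $j_1,\dots,j_i$. The words of $B$, which already lack $j_1$, are shortened in the same way. Write $\rk_i$ for the rank at level $i$. Since $t\le n/40$, the level-$i$ words of $A$ are distinct and $(n/40)$-separated.

Among the sets $D$ with $D_{i-1}\subseteq D\subseteq A$, let $D_i$ maximize $|D|-20\rk_i(D)$. Put
\[
E_i=A\setminus D_i,\qquad \nu_i=|E_i|-\rk_i(A)+\rk_i(D_i).
\]
Maximality gives
\begin{align}
\rk_i(D_i)-\rk_i(D_{i-1})&\le|D_i\setminus D_{i-1}|/20,\label{eq:dense}\\
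\rk_i(D_i\cup X)-\rk_i(D_i)&\ge|X|/20\qquad(X\subseteq E_i).\label{eq:sparse}
\end{align}
There is a set $X\subseteq E_i$ of $\nu_i$ words with $\rk_i(A\setminus X)=\rk_i(A)$. At level $i$ we then have $\lambda_A(X)=\rk_i(X)\ge\nu_i/20$, by \eqref{eq:sparse}. Apply Lemma~\ref{lem:cut} with $d=n/40$. As at most $n$ coordinates remain, one of them, which we take as $j_{i+1}$, satisfies $\rk_i(A)-\rk_{i+1}(A)\ge\nu_i/1600$. Summing over $i$ gives
\begin{equation}\label{eq:nusum}
\sum_{i=1}^t\nu_i\le1600m .
\end{equation}
In each $D_i\setminus D_{i-1}$ choose $\rk_i(D_i)-\rk_i(D_{i-1})$ \emph{pivots} which, together with $D_{i-1}$, span $D_i$ at level $i$. By \eqref{eq:dense}, there are at most $m/20$ pivots in total.

We now describe the sequence in three stages and count the choices in each.

\emph{Stage 1.} Specify $j_2,\dots,j_t$, the set $B$, the positions in the sequence occupied by each $D_i$, and the positions of the pivots. These have at most $n^t\le2^m$, $3^m$, $(t+1)^m$ and $2^m$ possibilities, respectively.

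\emph{Stage 2.} For $i=1,\dots,t$, specify the level-$i$ words of $D_i\setminus D_{i-1}$, pivots first. The level-$i$ words of $D_{i-1}$ are already known. A pivot has at most $3^n$ possibilities. The vector of any other word lies in a known subspace of dimension at most $m\le16\cdot2^{n-t}$. By Lemma~\ref{lem:flat}, such a word has at most $m^\beta\le81\cdot3^{n-t}$ possibilities. Then specify the level-$t$ words of $E_t$, each in at most $3^{n-t}$ ways. This stage has at most
\[
(81\cdot3^{n-t})^m\,3^{tm/20}
\]
outcomes. After it, all level-$t$ words are known, and so are the level-$i$ words of $D_i$ for every $i$.

\emph{Stage 3.} For $i=t,t-1,\dots,2$, we pass from the level-$i$ words to the level-$(i-1)$ words. So we need the symbol $z_c$ of each word $c$ in coordinate $j_i$. For $c\in D_{i-1}$ it is known. For $c\in D_i\setminus D_{i-1}$ we specify it directly. It remains to treat $E_i$.

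Let $p_c$ be the vector of the level-$i$ word of $c$, and let $V$ be the span of $D_i\cup B$ at level $i$. The space
\[
K=\Bigl\{h\in\R^{E_i}\ \Big|\ \sum_{c\in E_i}h(c)p_c\in V\Bigr\}
\]
is known, and $\dim K\le\nu_i+m/n$. Delete the coordinates $j_2,\dots,j_{i-1}$ in \eqref{eq:bad}, and write coordinate $j_i$ first. The vectors of $D_i$ and $B$ then lie in $\R^2\otimes V$. Hence there are nonzero numbers $g'(c)$ with
\[
\sum_{c\in E_i}g'(c)\,e_{z_c}\otimes p_c\in\R^2\otimes V .
\]
In other words, both components of the function $H_0:E_i\to\R^2$ given by $H_0(c)=g'(c)e_{z_c}$ lie in $K$.

For each $c\in E_i$, the condition $H(c)\in\R e_{z_c}$ is one linear equation on $H\in K\times K$. At most $2\dim K$ of these equations imply all the others. For each selected equation, record the triple consisting of $i$, the position of $c$, and $z_c$. These triples determine the solution space of the whole system. This space contains $H_0$, which vanishes nowhere. Therefore, for every $c\in E_i$, the values of the solutions at $c$ form exactly the line $\R e_{z_c}$, and this line determines $z_c$.

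By \eqref{eq:nusum}, over all levels we record at most $3200m+2tm/n\le3201m$ triples, out of $3tm$ possible ones. For large $t$ there are at most $t^{3201m}$ such sets of triples. The directly specified symbols have at most $3^m$ possibilities in total. Finally, we specify coordinate $j_1$ of every word, in $3^m$ ways.

The description determines the sequence, and multiplying the counts proves the lemma.
\end{proof}

\begin{lemma}\label{lem:set}
There is a set $S\subseteq\Sigma^n$ with $\omega\in S$ and $|S|\le6n2^n$ such that
\begin{itemize}
\item[(i)] no subset of $S$ with at most $4k$ words is $j$-bad for any $j$; and
\item[(ii)] $\rk(S)-\rk(S\setminus Z)\le|Z|/(4n+2)$ for every $Z\subseteq S$.
\end{itemize}
\end{lemma}

\begin{proof}
Select each word independently with probability $p=5n(2/3)^n$. Let $4k\le m\le8k$. We have $m!\ge(m/3)^m$, $m\ge2^n/n^2$ and $3^{19t/20}\ge n^{1.9\beta}\ge n^{3.01}$. By Lemma~\ref{lem:count}, the expected number of selected $(n/20)$-separated $j$-bad sets of size $m$ is at most
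\[
\frac{p^m}{m!}\bigl(t^C3^{\,n-19t/20}\bigr)^m\le\bigl(15\,t^Cn^{-0.01}\bigr)^m\le2^{-m}.
\]
So with probability $1-o(1)$ there is no such set for any $j$ and $m$.

With probability $1-o(1)$, the number of selected words is $(5+o(1))n2^n$. A Hamming ball of radius $n/20$ has at most $2^{(h(1/20)+1/20)n}\le2^{0.34n}$ words, where $h$ is the binary entropy, and $p\,2^{0.34n}=o(1)$. By Markov's inequality, with probability $1-o(1)$ only $o(n2^n)$ selected words are at distance less than $n/20$ from another selected word. Fix an outcome with all these properties and discard those words. The remaining set $S_0$ is $(n/20)$-separated.

For each $j$, take a maximal family of disjoint $j$-bad subsets of $S_0$ of size at most $4k$. Its union has fewer than $4k$ words, since otherwise some partial union would be a $j$-bad set of size between $4k$ and $8k$. Remove these $n$ unions from $S_0$. The remaining set $S_1$ satisfies (i), and $(4n+2)2^n<|S_1|\le6n2^n$.

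Let $S\subseteq S_1$ maximize $|S|-(4n+2)\rk(S)$. The maximum is positive, because ranks are at most $2^n$. So $S$ is nonempty, and comparing $S$ with $S\setminus Z$ gives (ii). Finally, every permutation of $e_0,e_1,e_*$ is induced by a linear automorphism of $\R^2$. Permuting the symbols in each coordinate therefore preserves (i) and (ii), and we can arrange that $\omega\in S$.
\end{proof}

\subsubsection{Choosing the Weights}

We are ready for the main result.

\begin{theorem}\label{thm:soft}
For every sufficiently large $n$, there is a nonempty valid program of at most $6n2^n$ soft constraints over $n$ atoms, with integer weights, that has a
\[
\Bigl(\bigl\lfloor2^n/n^2\bigr\rfloor,\ 2^n/(6n^4)\Bigr)\text{-barrier}.
\]
\end{theorem}

\begin{proof}
Take $S$ from Lemma~\ref{lem:set}, and let $\mathcal R$ be the space of relations supported in $S$. Restrict these relations to a set $Z\subseteq S$. The kernel of the restriction consists of the relations supported in $S\setminus Z$, so Lemma~\ref{lem:set}(ii) gives
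\begin{equation}\label{eq:restrict}
\dim\mathcal R|_Z=|Z|-\rk(S)+\rk(S\setminus Z)\ge\frac{4n+1}{4n+2}\,|Z| .
\end{equation}
For $Z\subseteq S$ and $T\subseteq\Sigma^n$, let $\mathcal R(Z,T)$ be the subspace of those members of $\mathcal R$ that agree on $Z$ with some relation supported in $T$. There are finitely many such subspaces, and $\mathcal R$ has an integer basis. Hence we can choose an integer-valued $f\in\mathcal R$ such that
\begin{equation}\label{eq:generic}
f\in\mathcal R(Z,T)\quad\Longrightarrow\quad\mathcal R(Z,T)=\mathcal R .
\end{equation}
Taking $Z=\{c\}$ and $T=\emptyset$, and using \eqref{eq:restrict}, we see that $\supp f=S$. In particular $S$ is $1$-bad, so $|S|>4k$. Define
\[
M=\{\,\sgn(c)f(c):\rho_c\ \mid\ c\in S\setminus\{\omega\}\,\}.
\]
The penalty of $M$ is the constant $-\sgn(\omega)f(\omega)$. Thus $M$ is valid, its profile is $f$, and $|M|=|S|-1$.

We verify the hypothesis of Lemma~\ref{lem:barrier} with $\varepsilon=1/(5n^2)$. Let $f'$ be a relation, and put
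\[
A=\{c\in S\mid f'(c)\ne f(c)\},\qquad Z=\{c\in S\mid f'(c)=0\},\qquad B=\supp f'\setminus S .
\]
Then $Z\subseteq A$ and $|\supp f'|=|S|+|B|-|Z|$. The case $A=\emptyset$ is clear, so assume $0<|A|\le4k$. The relation $f-f'$ has support $T=A\cup B$. Since $A$ is not $1$-bad,
\begin{equation}\label{eq:Blarge}
|B|>|A|/n .
\end{equation}
No subset of $A$ is $j$-bad either. Taking the empty set in place of $B$ in \eqref{eq:bad} shows that $\rk(A^{-j})=|A|$ for every $j$, and hence also $\rk(A)=|A|$.

Put $\lambda=\lambda_T(A)$. As $A$ is independent, the restrictions to $A$ of the relations supported in $T$ form a space of dimension $\lambda$. The relation $f-f'$ agrees with $f$ on $Z$. By \eqref{eq:generic}, every member of $\mathcal R$ therefore agrees on $Z$ with a relation supported in $T$. Since $Z\subseteq A$, inequality \eqref{eq:restrict} yields
\[
\lambda\ge\frac{4n+1}{4n+2}\,|Z| .
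\]
On the other hand, $\rk(T)\le|A|+|B|-\lambda$ and $\rk(T^{-j})\ge|A|$ for every $j$. Lemma~\ref{lem:cut} with $d=1$ gives $\lambda\le2n(|B|-\lambda)$, that is,
\[
\lambda\le\frac{4n}{4n+2}\,|B| .
\]
The two bounds on $\lambda$ show that $|Z|\le\frac{4n}{4n+1}|B|$. Together with \eqref{eq:Blarge}, this gives
\[
|\supp f'|-|S|=|B|-|Z|\ge\frac{|B|}{4n+1}\ge\frac{|A|}{5n^2}.
\]
By Lemma~\ref{lem:barrier}, $M$ has a $(k,k/(5n^2))$-barrier, and $k/(5n^2)\ge2^n/(6n^4)$ for large $n$.
\end{proof}

\subsection{Programs of Hard Constraints}

The proof of Theorem~\ref{thm:soft} depends on generic weights. If all rules are hard, validity requires every interpretation to violate the same number of them. We obtain such a program from a random linear code, by treating the empty set of interpretations as a fourth symbol.

\begin{lemma}\label{lem:cover}
For every sufficiently large $n$, there is an $(n/20)$-separated set $S\subseteq\Sigma^n$ with $\omega\in S$ such that $\sum_{c\in S}\chi_c$ is a constant greater than $1$.
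\end{lemma}

\begin{proof}
Let $\Gamma=\mathbb F_2^2$ and $q=\lceil\beta n\rceil+1$. Let $\mathcal C\subseteq\Gamma^n$ be the $\mathbb F_2$-span of $q$ independent uniformly random vectors. A fixed nonzero vector lies in $\mathcal C^\perp$ with probability $2^{-q}$, and $3^n2^{-q}\le1/2$. So with probability at least $1/2$, every nonzero vector of $\mathcal C^\perp$ has a coordinate equal to $10$. Each nontrivial combination of the generators is uniform in $\Gamma^n$. Hence the probability that one of them has fewer than $n/20$ nonzero coordinates is at most
\[
2^q\,4^{-n}\,2^{(h(1/20)+\beta/20)n}\le4\cdot2^{(\beta+0.37-2)n}=o(1).
\]
Fix a code that has the first property and no such combination. It has $2^q$ elements and minimum distance at least $n/20$.

Define $\psi:\Gamma\to\R^2$ by
\[
\psi(00)=(1,1),\qquad\psi(01)=(0,0),\qquad\psi(10)=(1,0),\qquad\psi(11)=(0,1).
\]
Its Fourier coefficients $\widehat\psi(y)=\frac14\sum_x(-1)^{x\cdot y}\psi(x)$ satisfy $\widehat\psi(00)=(\frac12,\frac12)$ and $\widehat\psi(10)=0$. By Poisson summation,
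\[
\sum_{x\in\mathcal C}\ \bigotimes_{j=1}^n\psi(x_j)
=2^q\sum_{y\in\mathcal C^\perp}\ \bigotimes_{j=1}^n\widehat\psi(y_j)=2^{q-n}\chi_\omega ,
\]
because only $y=0$ contributes. Codewords containing the symbol $01$ contribute nothing to the left side. Let $S$ consist of the other codewords, with $00$, $10$, $11$ renamed as $*$, $0$, $1$. The left side is then $\sum_{c\in S}\chi_c$, and the zero codeword gives $\omega\in S$.
\end{proof}

The separation now suffices for a barrier. The argument is a form of the coherence bound for sparse representations \cite{DE03}.

\begin{theorem}\label{thm:hard}
For every sufficiently large $n$, there is a nonempty valid program of hard constraints over $n$ atoms that has a $(k,k)$-barrier, where $k=\lfloor2^{n/41}\rfloor$. The same holds if $\alpha$ is replaced throughout the program by any one nonzero real weight.
\end{theorem}

\begin{proof}
Take $S$ from Lemma~\ref{lem:cover}, and let $M=\{\alpha:\rho_c\mid c\in S\setminus\{\omega\}\}$. Every interpretation violates the same positive number of rules. Thus $M$ is nonempty and valid, its profile $f$ has support $S$, and $|M|=|S|-1$. These are the only facts about the weights that we use.

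Let $f'$ be a relation, and define $A$, $B$ and $T=A\cup B$ as in the proof of Theorem~\ref{thm:soft}. Assume $|A|\le4k$. We claim that $|B|\ge2|A|$. Suppose not, so that $|T|<12k$.

Fix $c\in A$. Independently for each $j$, choose one of the two symbols other than $c_j$ uniformly at random, and take a nonzero functional on $\R^2$ that vanishes on its vector. The tensor product of these functionals is nonzero on $u_c$, and it is nonzero on $u_b$ with probability $2^{-\dist(b,c)}$. Since $T$ is the support of the relation $f-f'$, it is always nonzero on $u_b$ for some $b\in T\setminus\{c\}$. Taking expectations gives
\[
\sum_{b\in T\setminus\{c\}}2^{-\dist(b,c)}\ge1 .
\]
The words at distance at least $n/40$ from $c$ contribute less than $12k\,2^{-n/40}<1/2$ in total. Each other word contributes at most $1/2$. So at least two words of $T\setminus\{c\}$ are at distance less than $n/40$ from $c$. Since $S$ is $(n/20)$-separated, these words belong to $B$, and different $c\in A$ give different words. Hence $|B|\ge2|A|$, which proves the claim.

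It follows that $|\supp f'|\ge|S|-|A|+|B|\ge|S|+|A|$, and Lemma~\ref{lem:barrier} applies with $\varepsilon=1$.
\end{proof}

\section{Conclusion and Future Work}

We have determined, up to factors polynomial in $n$, how large the replacements must be to delete every valid program of soft constraints over $n$ atoms without classical negation, if the program may not grow. The answer lies between $2^n/n^2$ and $2^n$. If each replacement involves at most $k$ rules, where $2\le k\le2^n/n^2$, then the growth that has to be tolerated lies between $2^n/(6n^4)$ and $2^n+n$. These statements are asymptotic, and we have made no attempt to optimize the value of $n$ from which they hold. Exponential lower bounds persist for hard constraints.

The closest earlier examples that we know are the irreducible subcube partitions of Filmus et al.\ \cite{FHK23}, whose maximum size was recently shown to be $(2/3-o(1))2^n$ \cite{Irr26}. Such a partition gives a valid program in which no proper subfamily of two or more subcubes has a subcube as its union. This does not prevent several rules from being replaced by fewer rules: Example~\ref{ex:five} is one of their irreducible partitions, and it can be shortened. A barrier excludes all shorter replacements of the given size, and also sequences of replacements with limited growth. The splitting step in Proposition~\ref{prop:upper} is familiar from weighted MaxSAT resolution, and \cite{FMSV20} proves lower bounds on the size of refutations in related systems.

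In algebraic terms, our results concern sparse representations by product tensors. Kruskal's uniqueness condition \cite{Kru77}, applied after grouping the $n$ coordinates into three blocks, covers only $O(2^{n/2})$ terms; see \cite{LP21} for generalizations. Results on the independence of random tensors \cite{ASW15,Luh26} concern a sample that is no larger than the dimension. Lemma~\ref{lem:set} instead controls all subsets of size $O(2^n/n^2)$ in a family that is larger than the dimension.

We leave three questions open. The first is whether $2^n/n^2$ in Theorem~\ref{thm:soft} can be replaced by $\Omega(2^n)$. The second is whether the exponent in Theorem~\ref{thm:hard} can be raised to $(1-o(1))n$. The third is how large the barriers can be when the number of literals in each rule is bounded.

\end{document}
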